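# Two Rollouts Suffice for Information Projection in RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Information projection asks Reinforcement Learning with Verifiable Rewards (RLVR) to reach each reward level with the least divergence from the base policy. β-Bregman Policy Optimization (βBPO) is known to achieve this in a single-context tabular model, on interior portions of the projection path, as the group size tends to infinity. We prove that a group size of two suffices. For every real β and every ε > 0, there is a schedule of advantage rules, fixed before training, whose sampled iterates stay within ε of the minimum divergence and reach ε-optimal reward with high probability. One schedule serves all bounded rewards and a compact set of base models. The result extends to multiple prompts with shared parameters under a rank condition, and it fails with one rollout. For the tabular KL case with binary rewards, we also construct a single time-independent rule. Its group size is logarithmic in the inverse of the smallest base probability, whereas βBPO needs a linear group size.

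## 1 Introduction

RLVR improves accuracy by moving probability toward verified responses. Group Relative Policy Optimization (GRPO; Shao et al., 2024) also moves probability among those responses, which can reduce coverage (Yue et al., 2025). Hou et al. (2026) propose following the path of policies that are closest to the base model at each reward level. They characterize this path by a flow (Theorem 3.3 and Proposition 3.4 of their conference submission). They then show that the expected tabular update of βBPO approaches the flow with error $O(G^{-1/2})$, where $G$ is the group size (their Theorem F.5).

However, that guarantee needs $G\to\infty$, excludes the boundary of the simplex, and covers one prompt with one logit per response. Large groups may seem unavoidable, because frequencies in a group cannot resolve probabilities below $1/G$ (Sandhu et al., 2026). This leads us to ask: *How many rollouts per update does information projection require?*

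We **first** identify two obstructions. βBPO needs $G=\Omega(1/\delta)$ when base probabilities can be as small as $\delta$, and no choice of advantages succeeds in general with one rollout.

We **then** prove our main result, Theorem 3.4: two rollouts suffice if the advantage rule follows a predetermined schedule. The guarantee covers every β, all sampled iterates, changes of support along the path, and prompts that share parameters. The algorithm estimates no probabilities. It uses the fact that different two-rollout updates do not commute, and that their commutators supply the missing directions.

**Finally**, we give an explicit rule that needs no schedule in the tabular KL case. For binary rewards, its mean flow stays within ε of the minimum divergence for all time with $G=O(\varepsilon^{-1/2}\log(1/\delta))$.

These results concern the group size. We do not claim a reduction in the total number of rollouts.

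## 2 Preliminaries

**Reinforcement Learning with Verifiable Rewards** There are $n$ prompts with disjoint finite response sets $\mathcal A_1,\dots,\mathcal A_n$, each of size at least two. Let $\mathcal A$ be their union. A policy lies in the product of simplices $\Delta$, and $\Delta^\circ$ denotes the policies with positive entries. Rewards $r\in[0,1]^{\mathcal A}$ are deterministic. We write $J(\pi)=\frac1n\sum_i\pi_ir_i$ and $J^\star=\max_\Delta J$.

**Information Projection** For $\beta\in\mathbb R$, let $\phi_\beta''(y)=y^{\beta-2}$ and

$$
D_\beta(\pi\|\pi^0)=\frac1n\sum_{i\in\mathcal A}\big[\phi_\beta(\pi_i)-\phi_\beta(\pi_i^0)-\phi_\beta'(\pi_i^0)(\pi_i-\pi_i^0)\big].
$$

The case $\beta=1$ is the KL-divergence averaged over prompts. For a base policy $\pi^0\in\Delta^\circ$ and $\tau\ge0$, the *projection path* $\pi_\beta(\tau)$ is the maximizer of $L_\tau(\pi)=\tau J(\pi)-D_\beta(\pi\|\pi^0)$. We measure excess divergence by

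$$
\operatorname{Gap}_\beta(\pi)=D_\beta(\pi\|\pi^0)-\min\{D_\beta(\pi'\|\pi^0):J(\pi')\ge J(\pi)\}.
$$

Every feasible $\pi'$ has $D_\beta(\pi'\|\pi^0)\ge\tau J(\pi)-\max L_\tau$. Hence

$$
\operatorname{Gap}_\beta(\pi)\le L_\tau(\pi_\beta(\tau))-L_\tau(\pi)\qquad\text{for all }\tau\ge0. \tag{1}
$$

**Policy Parameterization** Let $\theta\mapsto\pi(\theta)\in\Delta^\circ$ be real-analytic on $\mathbb R^d$, with Jacobian $B(\theta)$ and pseudoinverse $B^+(\theta)$. Let $\Omega$ be the open set on which $B$ maps onto the tangent space of $\Delta$. The parameterization is *regular* if $\Omega=\mathbb R^d$ and $\|B^+\|$ is bounded on $\{\theta:\min_i\pi_i(\theta)\ge\delta\}$ for every $\delta>0$.

For example, an autoregressive softmax policy on finite token trees is regular if its logits $z(\theta)$ are analytic and $Dz\,Dz^\top\succeq\lambda I$ for some $\lambda>0$. Indeed, the Jacobian $\Psi$ of the policy with respect to the logits is onto and depends continuously on $\pi$ alone, and $BB^\top\succeq\lambda\Psi\Psi^\top$. This includes any analytic network with a trainable bias vector for each prefix.

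**Single-Context Tabular Model** This is the regular model with $n=1$, $\theta=z\in\mathbb R^K$ and $\pi=\operatorname{softmax}(z)$. Let $q_l$ be the mass of the reward class $\{i:r_i=l\}$, and let $\rho^l$ be the conditional distribution on that class. Since $\pi_{1,i}(\tau)\propto\pi_i^0e^{\tau r_i}$, the chain rule for KL gives

$$
\operatorname{Gap}_1(\pi)=\sum_lq_l\,\mathrm{KL}(\rho^l\|\rho^{l,0})\quad\text{whenever }q_l\propto q_l^0e^{\tau l}\text{ for some }\tau\ge0. \tag{2}
$$

For binary rewards, this applies to every interior policy with $J(\pi)\ge J(\pi^0)$.

## 3 Information Projection with Small Groups

A *$G$-rollout rule* $A$ assigns bounded advantages $A_1,\dots,A_G$ to a group $(a_g,r_{a_g})_{g\le G}$. It has no access to likelihoods, parameters or earlier groups. Its *mean field* is

$$
V_A(\theta,r)=\mathbb E\Big[\sum_{g=1}^GA_g\nabla_\theta\log\pi_{a_g}(\theta)\Big],
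$$

where the prompt is uniform and the responses are sampled independently on-policy.

A rule is *centered* if $\sum_gA_g=0$. It is *anonymous* if it uses only the sampled rewards and which responses coincide, as tabular βBPO does. A *schedule* is a finite list of rules $A^{(1)},\dots,A^{(m)}$. Its *mean flow* follows $V_{A^{(k)}}$ during the time interval $[k-1,k]$.

### 3.1 βBPO Needs Large Groups, and One Rollout Fails

We begin by showing that the large-group limit is necessary for βBPO.

**Proposition 3.1 (Group size of βBPO).** *Let $\delta=1/(8L)$ for an integer $L$, and let $2\le G\le1/(128\delta)$. There is a tabular instance with binary rewards and $\min_i\pi_i^0=\delta$ on which the mean flow of βBPO with $\beta=1$ reaches $J=1/2$ with $\operatorname{Gap}_1>10^{-5}$.*

The next obstruction holds for arbitrary schedules. Say that a mean flow *ε-succeeds* if $\operatorname{Gap}_1\le\varepsilon$ throughout and its final reward is at least $J^\star-\varepsilon$.

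**Proposition 3.2 (Smallest possible groups).** *There is $\varepsilon_0>0$ with the following properties.*

*(a) On a fixed three-action tabular instance, no schedule of anonymous one-rollout rules or anonymous centered two-rollout rules $\varepsilon_0$-succeeds.*

*(b) There are a regular two-prompt model, a reward vector and two initializations such that no one-rollout schedule $\varepsilon_0$-succeeds from both.*

### 3.2 Our Method: Scheduled Two-Rollout Policy Optimization

Algorithm 1 takes ordinary policy-gradient steps. It stores only the parameters and a step counter.

> **Algorithm 1** Scheduled Two-Rollout Policy Optimization
>
> **Require:** Parameters $\theta_0$, schedule $A^{(1)},\dots,A^{(m)}$, learning rate $1/N$ with $N\in\mathbb N$.
>
> For $t=0,\dots,mN-1$:
>
> 1. Draw a uniform prompt and two independent responses $a_1,a_2$ from $\pi(\theta_t)$.
> 2. Obtain their rewards and apply rule $A^{(\lfloor t/N\rfloor+1)}$ to get $A_1,A_2$.
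> 3. Set $\theta_{t+1}=\theta_t+\frac1N\sum_{g=1}^2A_g\nabla\log\pi_{a_g}(\theta_t)$.

We first describe which flows a schedule can reproduce. Fix a finite set $\mathcal R\subset[0,1]$ of reward values and put $M=\Omega\times\mathcal R^{\mathcal A}$. This is a finite union of copies of $\Omega$, and vector fields on it move only $\theta$. Write $e^{\tau W}$ for the flow of a field $W$.

A smooth field $W$ is *realizable* if the following holds for both $W$ and $-W$. Suppose the flow from a compact set $C\subset M$ exists in $M$ on $[0,T]$, and let $\varepsilon>0$. Then there are a schedule and a continuous nondecreasing surjection $\tau:[0,m]\to[0,T]$ such that the mean flow from every $p\in C$ stays in $M$ and is within ε of $e^{\tau(t)W}p$ at every time $t$.

**Theorem 3.3 (Two-rollout flows).** *Let $f(\pi,r)$ be a smooth tangent field on $\Delta^\circ$ such that, for $i\in\mathcal A_x$, the entry $f_i$ depends only on $(\pi_j,r_j)_{j\in\mathcal A_x}$.*

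*(a) For every real-analytic parameterization, $B^+f$ is realizable on $M$ by two-rollout rules.*

*(b) In the tabular model, anonymous two-rollout rules suffice if $f$ is equivariant under relabeling of the actions and vanishes when $r$ is constant.*

Along the flow of $B^+f$, the policy satisfies $\dot\pi=f$. Part (a) therefore includes natural policy gradient, although Algorithm 1 forms no Fisher matrix. Applying the theorem to a smoothed projection flow gives our main result.

**Theorem 3.4 (Minimum divergence with two rollouts).** *Fix a regular parameterization, a compact set $\Theta_0\subset\mathbb R^d$, $\beta\in\mathbb R$ and $\varepsilon\in(0,1)$. There are a two-rollout schedule, a continuous nondecreasing function $\tau$ with $\tau(0)=0$, and constants $c,N_0>0$ with the following property.*

*Take any $\theta_0\in\Theta_0$, any $r\in[0,1]^{\mathcal A}$ and any $N\ge N_0$, and put $\pi^0=\pi(\theta_0)$. With probability at least $1-e^{-cN}$, Algorithm 1 satisfies*

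$$
\|\pi(\theta_t)-\pi_\beta(\tau(t/N))\|_1\le\varepsilon\quad\text{and}\quad\operatorname{Gap}_\beta(\pi(\theta_t))\le\varepsilon\qquad\text{for all }t\le mN,
$$

*and $J(\pi(\theta_{mN}))\ge J^\star-\varepsilon$. In the tabular model, the rules can be taken anonymous.*

The projection path may reach the boundary of the simplex, as it does for $\beta>1$. By Proposition 3.2 and Lemma D.3, the theorem is false for one rollout.

If centered advantages are required, draw a third response and give it advantage $-A_1-A_2$. Its score has conditional mean zero, so the mean field does not change. Thus the optimal group size is two in general, and three for anonymous centered rules.

### 3.3 A Fixed Rule with Logarithmic Group Size

In the tabular KL case, moderately larger groups remove the need for a schedule.

**Theorem 3.5 (A time-independent rule).** *Fix $\delta,\varepsilon\in(0,1/2]$ and a finite set $\mathcal R\subset[0,1]$ with $|\mathcal R|\ge2$. There is an explicit anonymous centered rule with*

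$$
G=|\mathcal R|\left(4\left\lceil\frac{\log(2/\delta)}{\log(1+\sqrt\varepsilon)}\right\rceil+8\right)
$$

*that has the following property. On every tabular instance with $\min_i\pi_i^0\ge\delta$ whose set of reward values is $\mathcal R$, its mean flow has $\operatorname{Gap}_1\le\varepsilon$ at all times, and $J\to J^\star$.*

For binary rewards and fixed $\varepsilon\le10^{-5}$, this is exponentially smaller than the group size that βBPO needs in Proposition 3.1. The rule places a geometric grid of barriers that no conditional probability can cross. Logarithmically many barriers control every ratio within a reward class.

## 4 Conclusions

Information projection does not require large groups. Two rollouts per update suffice for every β-Bregman divergence and every regular parameterization, and one rollout does not.

The results are theoretical and have three limitations. We give no bound on the length of the schedule in Theorem 3.4. The rule in Theorem 3.5 has very large coefficients, so a sampled implementation would need very small steps. Regularity is also an overparameterization condition that practical language models do not meet. The best tradeoff between group size and total sampling cost remains open.

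## References

- A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré C*, 2009.
- A. Agrachev and C. Letrouit. Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv:2404.08289, 2024.
- A. Agrachev and A. Sarychev. Control in the spaces of ensembles of points. arXiv:1907.00905, 2019.
- F. Alvarez, J. Bolte and O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.*, 2004.
- Y. Hou, X. Pan, F. Zhang, J. Pan, Z. Hou, D. Bergemann and Z. Yang. Diversity-preserving RLVR via information projection. arXiv:2612.38168, 2026.
- S. Kakade. A natural policy gradient. *NeurIPS*, 2001.
- S. Kaliman and F. Kutzschebauch. Criteria for the density property of complex manifolds. *Invent. Math.*, 2008.
- A. Lochab, B. Li and R. Zhang. Uniform-correct policy optimization: Breaking RLVR's indifference to diversity. arXiv:2605.00365, 2026.
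- M. Mohri, J. Schneider and Y. Zhong. Generalized distributional alignment games for unbiased answer-level fine-tuning. arXiv:2605.02435, 2026.
- J. Müller, S. Çaycı and G. Montúfar. Fisher-Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448, 2024.
- Yu. Razmyslov. *Identities of Algebras and Their Representations*. AMS, 1994.
- A. Sandhu, A. Sinha and D. Liu. MIPS: Mitigating mode collapse in reinforcement learning for large outcome spaces. arXiv:2610.19457, 2026.
- Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. 2024.
- A. Sinha, S. Elango and D. Liu. Expected return causes outcome-level mode collapse in reinforcement learning and how to fix it with inverse probability scaling. arXiv:2601.21669, 2026.
- H. Sussmann and W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. *IEEE CDC*, 1991.
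- J. Sweeney. The geometry of sequential learning: Lie-bracket prediction of transfer order. arXiv:2606.24993, 2026.
- Y. Wu et al. It takes two: Your GRPO is secretly DPO. 2025.
- Y. Yue et al. Does reinforcement learning really incentivize reasoning capacity in LLMs beyond the base model? *NeurIPS*, 2025.
- Y. Zheng. RL2ML: Finite-rollout surrogate objectives from reinforcement learning to maximum likelihood. arXiv:2605.30154, 2026.

## A Related Works

### A.1 Gradient Flows Follow Projection Paths

Hessian gradient flows of linear objectives follow central paths (Alvarez et al., 2004). Müller et al. (2024) develop this for Fisher–Rao flows and their connection to natural policy gradient (Kakade, 2001). Hou et al. (2026), the closest work to ours, use the β-Bregman version to design group advantages. The path, its differential equation and its optimality come from this literature. Our contribution is to realize the path with the smallest possible groups.

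### A.2 Maintaining Diversity with Finite Groups

Sinha et al. (2026) divide rewards by empirical frequencies. Sandhu et al. (2026) observe that this degrades when outcomes rarely repeat, and they learn an auxiliary model to estimate outcome probabilities. Lochab et al. (2026) use likelihoods to reweight correct responses toward uniformity. Zheng (2026) and Mohri et al. (2026) exploit the fact that expectations over finite groups are polynomials in the policy, which we also use in Theorem 3.5. Wu et al. (2025) show that two rollouts can retain the accuracy of GRPO. By Proposition 3.2(a), those centered updates do not achieve information projection.

## B Discussion and Comparison with Existing Works

First, inverse-frequency methods try to make each expected update close to the target direction. We control the trajectory, while individual expected updates may be far from that direction. This is why the resolution $1/G$ is not an obstacle.

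Second, when exact likelihoods may enter the advantage, importance weighting or an explicit divergence penalty gives other routes to the path. Our rules, like βBPO, do not use likelihoods in this way.

Third, our tools come from geometric control. Approximating bracket flows by switching is classical (Sussmann & Liu, 1991; Agrachev & Sarychev, 2019), and Lemma D.1 is a version of this. Agrachev & Letrouit (2024) treat generic equivariant systems, and Sweeney (2026) studies commutators of gradient steps. The strategy of finding function multiples of a field inside a Lie algebra appears in Kaliman & Kutzschebauch (2008), and such multiples are central to Agrachev & Caponigro (2009). Identity (6) is a known identity for vector fields on a line; see Razmyslov (1994). What we add is that the particular fields obtainable from two rollouts generate the projection flow, uniformly over unknown rewards and initializations.

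## C Proofs of Main Results

### C.1 Proof of Proposition 3.1

For $\beta=1$, tabular βBPO moves logit $i$ in the direction $(r_i-\bar r)\mathbb 1\{i\text{ is sampled}\}$, where $\bar r$ is the group's mean reward (Hou et al., 2026). Put $q=J(\pi)$. Given that $i$ is absent, $\bar r$ has mean $(q-\pi_ir_i)/(1-\pi_i)$. The mean flow is therefore

$$
\dot z_i=(r_i-q)h(\pi_i),\qquad h(y)=1-(1-y)^{G-1},\qquad y\le h(y)\le\min\{1,Gy\}.
$$

Take one heavy correct action of mass $1/8$, $L$ light correct actions of mass $\delta$, and one incorrect action of mass $3/4$. The light actions remain equally likely, so each has $h(\pi_i)\le G/L\le1/16$. The heavy action has the largest logit velocity whenever its mass exceeds $1/16$. Its mass therefore stays at least $1/8$.

The derivative of $\log(q/(1-q))$ lies in $[q(1-q),1]$. Thus $q$ reaches $1/2$, at a time no smaller than $\log3>1$. Until then, the log-ratio of heavy mass to total light mass grows at rate at least $\frac12(\frac18-\frac1{16})=\frac1{32}$. Equation (2) and Pinsker's inequality give

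$$
\operatorname{Gap}_1\ge\Big(\frac1{1+e^{-1/32}}-\frac12\Big)^2>10^{-5}.\qquad\square
$$

### C.2 Proof of Proposition 3.2

(a) Take $r=(1,1,0)$ and $\pi^0=(1/3,1/6,1/2)$. An anonymous one-rollout rule has mean field $(A(1)-A(0))\nabla J$.

A centered two-rollout update equals $A_1(\mathbf e_{a_1}-\mathbf e_{a_2})$. For an anonymous rule, pairs with equal rewards cancel in expectation. The remaining pairs give a multiple of

$$
\sum_{r_i=1,\,r_j=0}\pi_i\pi_j(\mathbf e_i-\mathbf e_j)=\nabla J.
$$

Every schedule therefore stays on one orbit of $\nabla J$. A successful schedule must visit the unique point of that orbit with $J=3/4$. Along the forward orbit, $\frac d{dt}\log(\pi_1/\pi_2)=(1-J)(\pi_1-\pi_2)>0$, as in Hou et al. (2026). By (2), the gap at this point is a positive constant independent of the schedule.

(b) Take two prompts with separate tabular logits, each with one correct and one incorrect response. Let $s_x$ be the log-odds of success on prompt $x$. A one-rollout schedule gives

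$$
\dot s_x=\frac{c_x(t)}{1+\cosh s_x},
$$

where $c_x$ does not depend on the initialization. With $F(s)=s+\sinh s$, the increment $F(s_x(t))-F(s_x(0))$ is thus independent of the initialization.

Start from $(0,0)$ and from $(0,1)$, and suppose that schedules ε-succeed from both for arbitrarily small ε. The function $s_1(t)$ is the same in the two runs, and it must pass through $1$.

The gap is continuous on $\Delta$ and vanishes only on the closure of the path $s_x=s_x(0)+\tau$. So at a time when $s_1=1$, the two values of $s_2$ tend to $1$ and $2$ as $\varepsilon\to0$. This forces $F(1)-F(0)=F(2)-F(1)$, that is, $\sinh2=2\sinh1$, which is false. $\square$

### C.3 Proof of Theorem 3.3(a)

Let $\mathcal L$ be the set of realizable fields. By Lemma D.1, it is a Lie algebra that contains its smooth locally uniform limits.

Fix $i,j\in\mathcal A_x$ and a function $g$ on $\mathcal R$. The rule

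$$
A_1=n\,g(r_{a_2})\,\mathbb 1\{a_1=i,\ a_2=j\},\qquad A_2=0
$$

has mean field $g(r_j)\pi_j\nabla\pi_i$. Summing over $j$ with $g=1$ gives $\nabla\pi_i$, which vanishes nowhere on $\Omega$.

Apply Lemma D.2 with $q=\pi_i$. The resulting algebra $\mathcal S$ contains $\pi_j$ and $r_j\pi_j$, hence also $r_j$, for all $j\in\mathcal A_x$. By the Weierstrass theorem it contains $f_i$. Therefore

$$
B^\top f=\sum_if_i\nabla\pi_i\in\mathcal L.
$$

The last assertion of Lemma D.2 gives

$$
B^\top BX=\sum_i(X\pi_i)\nabla\pi_i\in\mathcal L\qquad\text{for every }X\in\mathcal L.
$$

The rank of $B$ is constant on $\Omega$, so $B^+$ is smooth there. On a compact set, the nonzero eigenvalues of $B^\top B$ lie in an interval $[\lambda,\Lambda]$ with $\lambda>0$. Hence the series

$$
B^+f=\Lambda^{-1}\sum_{k\ge0}(I-\Lambda^{-1}B^\top B)^kB^\top f
$$

converges uniformly on that set. Its partial sums lie in $\mathcal L$. Exhausting $M$ by compact sets shows that $B^+f\in\mathcal L$. $\square$

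### C.4 Proof of Theorem 3.3(b)

Now let $\mathcal L$ be the set of fields realizable by anonymous two-rollout rules. For $j\ge1$ and $k\in\mathcal R$, define

$$
p_{j,k}=\sum_{i:r_i=k}\pi_i^j,\qquad Y_k=\nabla p_{1,k},\qquad X_k=\nabla p_{2,k}.
$$

With $A_2=0$, the rules $A_1=\mathbb 1\{r_{a_1}=l,\,r_{a_2}=k\}$ and $A_1=2\cdot\mathbb 1\{a_1=a_2,\,r_{a_1}=k\}$ have mean fields $p_{1,k}Y_l$ and $X_k$. Summing the former over $k$ gives $Y_l$.

Let $\mathcal P$ be the algebra of polynomials in the $p_{j,k}$. Since

$$
\partial_{z_i}p_{j,k}=j\big(\pi_i^j\mathbb 1\{r_i=k\}-\pi_ip_{j,k}\big), \tag{3}
$$

differentiation along $X_k$ or $Y_l$ preserves $\mathcal P$.

**We first show that $\mathcal PY_l\subset\mathcal L$.** Put $q=p_{1,l}$. The field $Y_l$ is zero if class $l$ is empty or contains every action. Otherwise it vanishes nowhere and $0<q<1$. Apply Lemma D.2, and let primes denote derivatives along $Y_l$.

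The algebra $\mathcal S$ contains every $p_{1,k}$. It also contains $p_{2,k}'=\nabla q\cdot\nabla p_{2,k}=X_kq$. Put $P=p_{2,l}$, $\bar P=\sum_{k\ne l}p_{2,k}$ and $\kappa=(1-q)P-q\bar P$. By (3),

$$
q'=(1-q)^2P+q^2\bar P,\qquad q''=(1-q)^2P'+q^2\bar P'-2\kappa q'.
$$

Since $q'>0$, the second identity gives $\kappa\in\mathcal S$. Equation (3) also gives

$$
p_{j,k}'=j\big[(\mathbb 1\{k=l\}-q)\,p_{j+1,k}-\kappa\,p_{j,k}\big].
$$

Both $q$ and $1-q$ are invertible in $\mathcal S$. Induction on $j$ now puts every $p_{j,k}$ in $\mathcal S$, which proves the claim.

Let $\mathcal F$ consist of the fields $Y_l$ and $\operatorname{ad}_{Y_l}^jX_k$ for $j\ge1$, where $\operatorname{ad}_YX=[Y,X]$. Apply the identity

$$
a[U,V]=[U,aV]-(Ua)V
$$

first with $(U,V)=(X_k,Y_l)$ and then repeatedly with $U=Y_l$. It follows that $aV\in\mathcal L$ for all $a\in\mathcal P$ and $V\in\mathcal F$.

**We next show that $\mathcal F$ spans the required directions.** Fix $(z,r)$ with $r$ nonconstant. Let $v$ satisfy $\sum_iv_i=0$, with $v_i=v_j$ whenever $(z_i,r_i)=(z_j,r_j)$. We claim that $v$ lies in the span of $\mathcal F$ at this point.

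Use the coordinates $u_i=e^{-z_i}$, and put $Z=\sum_ie^{z_i}$. In these coordinates, $v$ has components $-u_iv_i$. Let $\mathcal T$ be the fixed subspace of vectors whose $u$-components are constant on reward classes. Choose a value $l$ taken by $r$ and put $Y=Y_l$. By (3), $Y$ has components $-(\mathbb 1\{r_i=l\}-q)/Z$, so it takes values in $\mathcal T$. Likewise,

$$
X_k\equiv-2\xi_k\pmod{\mathcal T},\qquad\text{where }\ \xi_{k,i}=\frac{\mathbb 1\{r_i=k\}\pi_i}{Z}=\frac{\mathbb 1\{r_i=k\}}{u_iZ^2}.
$$

All derivatives of a $\mathcal T$-valued field lie in $\mathcal T$. Hence $\operatorname{ad}_Y^jX_k\equiv-2Y^j\xi_k$ modulo $\mathcal T$, with $Y$ acting componentwise.

Let a linear functional $\lambda$ annihilate $\mathcal T$ and the values of $\mathcal F$ at our point. Along the $Y$-trajectory, all derivatives of $\lambda\cdot\xi_k$ of positive order vanish at time zero. By analyticity, $\lambda\cdot\xi_k$ is constant.

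The function $Z$ is unbounded on this trajectory. Otherwise, since $\sum_iz_i$ is conserved, $z$ would remain in a compact set. There $q'$ is bounded below by a positive number, contradicting $q\le1$. As $|\lambda\cdot\xi_k|\le\|\lambda\|_\infty/Z$, the constant is zero.

The trajectory translates all $u_i$ in class $k$ with a common nonzero velocity. Thus

$$
\sum_{i:r_i=k}\frac{\lambda_i}{u_i+s}=0
$$

for all $s$ in an interval. By uniqueness of partial fractions, $\lambda$ sums to zero on each set of actions with equal $(u_i,r_i)$. So $\lambda$ annihilates $v$.

It follows that $v$ is a combination of $\mathcal F$ plus an element of $\mathcal T$. The latter has $z$-components $\pi_ig(r_i)$ for some function $g$. These sum to zero, because the $z$-components of $v$ and of every field in $\mathcal F$ do. This element therefore equals $\sum_kg(k)Y_k$, which proves the claim.

**Lastly, we combine the pointwise representations.** The field $W=B^+f$ and the fields in $\mathcal F$ depend only on $(\pi,r)$ and are equivariant. The entries of $W$ sum to zero. By the preceding step, each point $p$ has a constant-coefficient combination $W_p$ of $\mathcal F$ with $W_p(p)=W(p)$. When $r$ is constant, take $W_p=0$.

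Fix $\varepsilon>0$ and a compact permutation-invariant set of pairs $(\pi,r)$. Finitely many of the invariant open sets $\{\|W_p-W\|_2<\varepsilon\}$ cover it. Take a subordinate continuous partition of unity $\chi_p$ and average it over permutations. Then $\|\sum_p\chi_pW_p-W\|_2<\varepsilon$ on the compact set.

The power sums $p_{j,k}$ determine $(\pi,r)$ up to permutation. By the Stone–Weierstrass theorem, each $\chi_p$ is a uniform limit of elements of $\mathcal P$. Hence $W$ is a locally uniform limit of members of $\mathcal L$, and $W\in\mathcal L$. $\square$

### C.5 Proof of Theorem 3.4

**Choosing the horizon.** The base policies form a compact set $\Pi_0\subset\Delta^\circ$. Mix an optimal policy with the uniform policy, giving the latter weight $\varepsilon/4$. The mixture has reward at least $J^\star-\varepsilon/4$. Its divergence from $\pi^0$ is at most some $C_0>0$, uniformly over $r$ and $\Pi_0$. With $T=4C_0/\varepsilon$, optimality of $\pi_\beta(T)$ gives

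$$
J(\pi_\beta(T))\ge J^\star-\varepsilon/2. \tag{4}
$$

**Smoothing and rounding.** For $\mu\in[0,1]$ and $\tau\in[0,T]$, let $\tilde\pi_\mu(\tau;\pi^0,r)$ maximize $L_\tau-\mu D_1(\cdot\|\pi^0)$. Comparison with $\pi^0$ shows that all these maximizers have $D_\beta\le T$.

If $\beta>0$, put $E=\Delta$. If $\beta\le0$, the divergence tends to infinity at the boundary, uniformly over $\Pi_0$. All maximizers then have entries at least $2\delta$ for some $\delta>0$, and we put $E=\{\pi\in\Delta:\min_i\pi_i\ge\delta\}$.

In both cases, the objective is strictly concave on $E$ and jointly continuous in $(\pi,\mu,\tau,\pi^0,r)$. These variables range over a compact set, so the unique maximizer is uniformly continuous in $(\mu,\tau,\pi^0,r)$.

By (1) and uniform continuity of $L_\tau$ on $E$, there is $\zeta\in(0,\varepsilon/2)$ such that every policy within $\ell_1$-distance $\zeta$ of $\pi_\beta(\tau)$ has gap at most ε. This $\zeta$ works for all $\tau\le T$, $\pi^0$ and $r$. Choose $\mu>0$ and a finite grid $\mathcal R\subset[0,1]$ such that, uniformly in the same variables,

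$$
\|\tilde\pi_\mu(\tau;\pi^0,\tilde r)-\pi_\beta(\tau)\|_1\le\zeta/2, \tag{5}
$$

where $\tilde r$ is $r$ rounded entrywise to $\mathcal R$.

**Lifting the smoothed path.** Put $\phi=\phi_\beta+\mu\phi_1$. Since $\phi'(0+)=-\infty$, the smoothed maximizer is interior. It satisfies $\phi'(\pi_i)=\phi'(\pi_i^0)+\tau\tilde r_i-\nu_x$ for $i\in\mathcal A_x$, where $\nu_x$ enforces normalization. By the implicit function theorem it is smooth in $\tau$, and differentiation gives

$$
\dot\pi_i=f_i(\pi,\tilde r):=\frac{\tilde r_i-b_x}{\phi''(\pi_i)},\qquad b_x=\frac{\sum_{j\in\mathcal A_x}\tilde r_j/\phi''(\pi_j)}{\sum_{j\in\mathcal A_x}1/\phi''(\pi_j)}.
$$

Along $\dot\theta=B^+f$, the policy solves this equation and so equals the smoothed path. That path stays in a compact subset of $\Delta^\circ$ up to time $T$. Regularity then bounds $\dot\theta$, so the parameter flow exists on $[0,T]$.

**Realizing the flow.** The field $f$ meets the hypotheses of Theorem 3.3, including those of part (b) in the tabular model. Apply that theorem with $C=\Theta_0\times\mathcal R^{\mathcal A}$, and let each rule round the rewards it receives.

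The map $\theta\mapsto\pi(\theta)$ is Lipschitz on compact sets. Take the tolerances in Theorem 3.3 and Lemma D.3 small enough. Then, with probability at least $1-e^{-cN}$, every $\pi(\theta_t)$ is within $\zeta/2$ of the smoothed path at time $\tau(t/N)$. Equation (5) and the choice of $\zeta$ give the first two conclusions. Since $\tau(m)=T$, equation (4) gives the third. $\square$

### C.6 Proof of Theorem 3.5

**The barriers.** Put $\gamma=\log(1+\sqrt\varepsilon)$, $S=\lceil\gamma^{-1}\log(2/\delta)\rceil$ and $H=4S+8$. Choose $a\in(\delta/2,\delta)$, and let $y_j=ae^{j\gamma}$ for $0\le j\le S$. Then $y_0<\delta$ and $y_S>1$. By avoiding countably many values of $a$, we ensure that $1$ is not a sum of grid points, even with repetitions. Define

$$
Q(y)=\prod_{j=0}^S(1-y/y_j)^2,\qquad P(x,y)=yQ(y)\big[y+Q(x)(x-y)(1-xy/a^2)\big].
$$

The polynomial $P$ has degree $H$ and is divisible by $xy$. For a probability vector $\rho$, put

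$$
v_i=\sum_jP(\rho_i,\rho_j),\qquad s=\sum_iv_i,\qquad c=\sum_j\rho_j^2Q(\rho_j).
$$

We use four properties.

1. By the choice of $a$, $c>0$ on the closed simplex.
2. The difference $v_i-c$ is divisible by $Q(\rho_i)$.
3. We have $\sum_i\rho_iv_i=c$, because the remaining double sum is antisymmetric.
4. If every $\rho_i\ge a$, then $s\ge c$. Indeed,

$$
\sum_i(v_i-c)=\frac12\sum_{i,j}Q(\rho_i)Q(\rho_j)(\rho_i-\rho_j)^2\Big(\frac{\rho_i\rho_j}{a^2}-1\Big)\ge0.
$$

**The rule.** Given responses $b_1,\dots,b_H$, form $\psi$ by replacing each monomial $x^jy^{j'}$ of $P$ with

$$
\mathbb 1\{b_1=\dots=b_j\}\,\mathbb 1\{b_{j+1}=\dots=b_{j+j'}\}.
$$

Form $\chi$ by replacing each monomial $y^j$ of $y^2Q(y)$ with $\mathbb 1\{b_1=\dots=b_j\}$. For independent samples from $\rho$,

$$
\mathbb E[\psi\,\mathbb 1\{b_1=i\}]=v_i,\qquad\mathbb E\psi=s,\qquad\mathbb E\chi=c.
$$

Split the group into blocks of length $H$ indexed by $\mathcal R$, and compute $\psi_l,\chi_l$ on block $l$. All advantages are zero unless, for every $l$, all responses in block $l$ have reward $l$. In that case, the first response of block $l$ receives

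$$
\psi_l\sum_{k\ne l}(l-k)\,\psi_k\prod_{j\ne k,l}\chi_j,
$$

and the other responses receive zero. The rule is anonymous, and it is centered by antisymmetry in $k$ and $l$.

**The mean flow.** Write $s_l=s(\rho^l)$, $c_l=c(\rho^l)$ and $\Gamma=\prod_lq_l^Hc_l$. Independence of the blocks gives, for $r_i=l$,

$$
\dot z_i=\omega_lv_i(\rho^l),\qquad\omega_l=\frac\Gamma{c_l}\sum_k(l-k)\frac{s_k}{c_k}.
$$

This field is bounded, so its flow exists for all time. By property 3, $\dot\rho_i^l=\omega_l\rho_i^l(v_i-c_l)$. By property 2 and uniqueness of solutions, $\rho_i^l$ cannot cross a grid point. Hence $\rho_i^l\ge a$ and $e^{-\gamma}\le\rho_i^l/\rho_i^{l,0}\le e^\gamma$ at all times. Bounding KL by the chi-squared divergence gives

$$
\mathrm{KL}(\rho^l\|\rho^{l,0})\le(e^\gamma-1)^2=\varepsilon.
$$

Property 3 also gives $\frac d{dt}\log\sum_{r_i=l}e^{z_i}=\omega_lc_l$, which is affine in $l$. Thus $q_l\propto q_l^0e^{\tau l}$, where $\tau(0)=0$ and, by property 4,

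$$
\dot\tau=\Gamma\sum_k\frac{s_k}{c_k}\ge\Gamma>0.
$$

Equation (2) now bounds the gap by ε. If $\tau$ stayed bounded, every $q_l$ would be bounded away from zero. By property 1, so would $\Gamma$, contradicting $\dot\tau\ge\Gamma$. Therefore $\tau\to\infty$ and $J\to J^\star$. $\square$

## D Supporting Lemmas

Let $\mathcal V$ be the linear space of mean fields of the allowed rules, and let $\mathcal L$ be the corresponding set of realizable fields. We write $Xa$ for the derivative of a function $a$ along a field $X$, and $[X,Y]=DY\,X-DX\,Y$.

### D.1 Closure Properties of Realizable Fields

**Lemma D.1 (Switching).** *The set $\mathcal L$ is a Lie algebra containing $\mathcal V$. It contains every smooth field that is a locally uniform limit of its members.*

*Proof.* Clearly $\mathcal V\subset\mathcal L$, and $\mathcal L$ is closed under scalar multiplication. Call a finite list of fields, each followed for unit time, a *word*.

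Consider a word in $\mathcal L$ whose trajectories from a compact set exist in $M$. We claim that words in $\mathcal V$ approximate these trajectories uniformly, after a common monotone change of time. We use induction on the length. The time-one flow of the last field exists on a compact neighborhood $C'$ of the set reached by the earlier fields. Approximate that flow on $C'$ within $\varepsilon/2$. Then approximate the earlier fields so closely that their endpoints lie in $C'$ and the resulting error in the last flow is at most $\varepsilon/2$. Uniform continuity of the flow makes this possible.

It therefore suffices to approximate a flow by words in $\mathcal L$. If $W_k\to W$ locally uniformly, Grönwall's inequality, with the Lipschitz constant of $W$, shows that the one-field words $TW_k$ do so.

For $X,Y\in\mathcal L$, consider the words

$$
(hX,\,hY)\qquad\text{and}\qquad(\sqrt hX,\,\sqrt hY,\,-\sqrt hX,\,-\sqrt hY).
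$$

By Taylor expansion, they map $p$ to $e^{hW}p+O(h^{3/2})$, with $W=X+Y$ and $W=[X,Y]$ respectively. Intermediate points stay within $O(\sqrt h)$ of $p$. Both estimates are uniform on a compact neighborhood of the target trajectories. Take $T/h$ to be an integer and repeat the word that many times. The discrete Grönwall inequality bounds the error throughout by $O(\sqrt h)$. The same arguments apply to $-W$. $\square$

### D.2 Multiples of a Gradient Field

**Lemma D.2 (Multiplier algebra).** *Let $q(\cdot,r):\mathbb R^d\to[0,1]$ be real-analytic for each $r$, and put $Y=\nabla q$. Suppose that $Y,qY\in\mathcal L$, and that on each copy of $\Omega$ the field $Y$ vanishes either everywhere or nowhere. Let $M'$ be the union of the copies of the second kind, and define*

$$
\mathcal S=\{a\in C^\infty(M'):aY\in\mathcal L\},
$$

*where $aY$ is extended by zero. Then $\mathcal S$ is a unital algebra. It is closed under differentiation along $Y$, smooth locally uniform limits, and reciprocals of positive elements. Moreover, $Xq\in\mathcal S$ for every $X\in\mathcal L$.*

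*Proof.* Write $a'=Ya$ and $\{a,b\}=ab'-a'b$, so that $[aY,bY]=\{a,b\}Y$. By Lemma D.1, $\mathcal S$ is a linear space closed under this bracket and under limits. It contains $1$ and $q$, and $\{1,b\}=b'$.

Let $\mathcal N=\{w\in C^\infty(M'):w\mathcal S\subset\mathcal S\}$. This is a unital algebra, closed under limits and contained in $\mathcal S$. We will show that $\mathcal N=\mathcal S$.

**We first construct an element of $\mathcal N$.** Put $\mathbf a=(1,q,q')$ and $\mathbf c=\mathbf a\times\mathbf a'$. The entries of $\mathbf c$ are brackets of entries of $\mathbf a$, so they lie in $\mathcal S$. Let

$$
w=\det(\mathbf a,\mathbf a',\mathbf a'')=q'q'''-(q'')^2.
$$

Direct expansion gives $\{a,\{c,b\}\}=acb''-a'cb'+(a'c'-ac'')b$. We also have $\mathbf a\cdot\mathbf c=\mathbf a'\cdot\mathbf c=0$, $\mathbf a'\cdot\mathbf c'=-w$ and $\mathbf a\cdot\mathbf c''=w$. Hence

$$
\sum_{j=1}^3\{a_j,\{c_j,b\}\}=-2wb, \tag{6}
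$$

which shows that $w\in\mathcal N$.

For $v\in\mathcal N$ and $a,b\in\mathcal S$, the identity $\{a,vb\}-v\{a,b\}=av'b$ shows that $av'\in\mathcal N$. By induction,

$$
w^{(k)}\in\mathcal N\quad\text{and}\quad aw^{(k)}\in\mathcal N\qquad\text{for all }k\ge1,\ a\in\mathcal S. \tag{7}
$$

**We next show that the functions $w^{(k)}$, $k\ge1$, have no common zero.** Consider the gradient trajectory in $\mathbb R^d$ through a point of $M'$. Since $0\le q\le1$, it satisfies $\int\|\dot\theta\|^2dt\le1$, and so it exists for all real times. Along it, $u=q'=\|\nabla q\|^2$ is positive, analytic and integrable on $\mathbb R$.

If every $w^{(k)}$ vanished at the point, analyticity would give $0=w'=u^2(u''/u)'$ along the whole trajectory. Then $u''=\lambda u$ for a constant $\lambda$, so $u$ would be convex or concave. No positive convex or concave function on $\mathbb R$ is integrable, a contradiction.

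**We can now identify the algebra.** On any compact subset of $M'$, some finite sum $h=\sum_{k=1}^{k_0}(w^{(k)})^2$ is positive. For $a\in\mathcal S$, equation (7) gives $h,ah\in\mathcal N$. Approximating $1/h$ by polynomials in $h$ shows that $a$ is a uniform limit of elements of $\mathcal N$ on that set. Hence $\mathcal S=\mathcal N$. Polynomial approximation also gives reciprocals of positive elements.

**Lastly, let $X\in\mathcal L$.** Put $U=[X,Y]$. For $a,b\in\mathcal S$, the field $\mathcal Q(a,b)=[bY,[X,aY]]$ lies in $\mathcal L$ and equals

$$
\big(b\,YXa-(Xa)(Yb)-a\,Ub\big)Y+b(Ya)U+ab[Y,U].
$$

Substitution gives

$$
\mathcal Q(q^2,1)-2\mathcal Q(q,q)+\mathcal Q(1,q^2)=4q'(Xq)Y.
$$

Thus $q'Xq\in\mathcal S$. Dividing by the positive element $q'$ gives $Xq\in\mathcal S$. $\square$

### D.3 Convergence to the Mean Flow

**Lemma D.3 (Sampling error).** *Fix a schedule, a compact set $C\subset M$ from which its mean flow exists, and $\zeta>0$. There are $c,N_0>0$ such that the following holds for all $N\ge N_0$ and all starting points in $C$. With probability at least $1-e^{-cN}$, every iterate $\theta_t$ is within $\zeta$ of the mean flow at time $t/N$.*

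*Proof.* On the closed $\zeta$-neighborhood of the mean trajectories, the sampled update directions are bounded and the mean fields are $\Lambda$-Lipschitz for some $\Lambda$. Let $e_t$ be the error at step $t$, and stop the process when $e_t$ first exceeds $\zeta$.

The accumulated sampling noise $\xi_t$ of the stopped process is a martingale with at most $mN$ increments, each of size $O(1/N)$. Up to and including the stopping time,

$$
e_t\le\|\xi_t\|+\frac\Lambda N\sum_{s<t}e_s+O(1/N).
$$

The discrete Grönwall inequality gives $e_t\le e^{\Lambda m}\big(\max_s\|\xi_s\|+O(1/N)\big)$.

By the maximal Azuma–Hoeffding inequality in each coordinate, $\max_s\|\xi_s\|\le\zeta e^{-\Lambda m}/2$ with probability at least $1-2de^{-c'N}$. Here $c'>0$ is uniform over $C$. For large $N$, the process never stops on this event. Taking $c=c'/2$ and increasing $N_0$ completes the proof. $\square$
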